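\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem*{problem}{Problem}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\eps}{\epsilon}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\KL}[2]{D(#1\,\|\,#2)}
\newcommand{\cone}{\mathcal{C}}

\begin{document}
\title{Testing convexity is easy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We show that $\poly(d/\eps)$ membership queries and random samples suffice to test whether a set in $\RR^d$ is convex or $\eps$-far from convex, with distance measured by the Gaussian measure or by any other log-concave measure. The tester has one-sided error. The best earlier bound in the Gaussian case was $2^{\tilde O(\sqrt d)}$, which is the cost of learning. The proof rests on a dimension-free inequality that bounds the distance from a function to the convex functions by the negative part of its Hessian.
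\end{abstract}

\section{Introduction}

Suppose that we can ask, for points of our choice, whether they belong to an unknown set $S\subseteq\RR^d$. How many questions does it take to tell whether $S$ is convex or far from every convex set? One approach is to learn $S$ as if it were convex and then check the result. This is expensive. Goyal and Rademacher~\cite{GR} proved that learning a convex body takes $2^{\Omega(\sqrt d)}$ random samples and membership queries, and Klivans, O'Donnell and Servedio~\cite{KOS} proved the same bound for learning under the Gaussian measure. Our main result is that polynomially many queries are enough for testing, whenever distance is measured by a log-concave distribution from which we can sample.

Convexity testing in high dimension was introduced by Rademacher and Vempala~\cite{RV}, who measured distance relative to the volume of $S$. They gave an exponential tester and showed that checking random segments can take exponentially many trials. Blais and Bommireddi~\cite{BB} showed the same for checking convex hulls of random points.

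For the Gaussian measure and constant accuracy, the learning algorithm of~\cite{KOS} leads to a tester with $2^{\tilde O(\sqrt d)}$ queries. Chen, Freilich, Servedio and Sun~\cite{CFSS} showed that this is essentially optimal for testers that see only random labeled points, and that with one-sided error the complexity of such testers is $2^{\tilde\Theta(d)}$. To our knowledge, membership queries were not known to improve either bound. On the other side, Chen, De, Nadimpalli, Servedio and Waingarten~\cite{CDNSW} proved that every tester with one-sided error makes $d^{\Omega(1)}$ queries.

To state our result, let $m$ be a probability measure on $\RR^d$ with a log-concave density. A Borel set $S$ is \emph{$\eps$-far from convex} if $m(S\triangle K)>\eps$ for every convex set $K$. A \emph{random oracle} for $m$ returns independent points with law $m$. A \emph{membership oracle} for $S$ says whether a given point of $\RR^d$ is in $S$.

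\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given $d$ and $0<\eps<1$, makes $\poly(d/\eps)$ queries to a random oracle for an unknown log-concave measure $m$ on $\RR^d$ and to a membership oracle for a Borel set $S\subseteq\RR^d$, and satisfies the following.
\begin{enumerate}
\item If $S$ is convex, the algorithm always accepts.
\item If $S$ is $\eps$-far from convex, then with probability at least $2/3$ the algorithm rejects, and outputs two points of $S$ and a point between them that is not in $S$.
\end{enumerate}
\end{theorem}

Together with~\cite{CDNSW}, this shows that one-sided testing under the Gaussian measure takes $d^{\Theta(1)}$ queries for small constant $\eps$. Our exponent is large and we have not tried to optimize it.

The theorem also applies to the uniform measure on any convex body. For constant accuracy, the hard bodies of~\cite{GR} each fill a constant fraction of one fixed convex body, the product of cross-polytopes with all their peaks. So testing is exponentially easier than learning inside that body as well. We do not settle the problem of~\cite{RV} for sets that fill only a tiny fraction of every body that we can sample; see Section~\ref{sec:discussion}.

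The main ingredient is an inequality. For a symmetric matrix $A$, let $A_-$ be its negative part and $\|A\|$ its Frobenius norm. A probability measure is \emph{$\kappa$-log-concave} if it has a density $e^{-V}$, where $V:\RR^d\to\RR\cup\{+\infty\}$ and $V(x)-\kappa|x|^2/2$ is convex.

\begin{theorem}\label{thm:poincare}
Let $m$ be $\kappa$-log-concave with $\kappa>0$, and let $f\in C^2(\RR^d)$. There is a convex function $u:\RR^d\to\RR\cup\{+\infty\}$ such that
\[
\int (f-u)^2\,dm\;\le\;\frac1{\kappa^2}\int\bigl\|(\nabla^2 f)_-\bigr\|^2\,dm .
\]
\end{theorem}

The constant does not depend on the dimension, and it is within a factor $2$ of optimal: for the standard Gaussian measure and $f=-|x|^2/2$, the smallest value of the left side is $d/2$ and the right side is $d$. The inequality does for convexity what the directed Poincar\'e inequalities~\cite{GGLRS,FP} do for monotonicity.

\paragraph{An informal outline.}
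The tester finds a point deep inside the convex hull of $S$ and computes the gauge function of $S$ around that point by bisection. It estimates the Hessian of a smoothed version of the gauge at random points. If the Hessian has a noticeably negative eigenvalue, it looks for a violation of convexity along the eigenvector. If this rarely happens, Theorem~\ref{thm:poincare} gives a convex function close to the gauge, and one of its sublevel sets is close to $S$.

The difficulty in Theorem~\ref{thm:poincare} is that convexity constrains far apart points, and the segment between two typical points consists mostly of very atypical ones. All the local non-convexity could conceivably hide there. The convex envelope of $f$ is of no use, since a narrow dip in $f$ can lower it everywhere.

We argue by duality. If $f$ is far from convex, there is a small perturbation $\nu$ of $m$ that does not decrease the integral of any convex function but noticeably decreases the integral of $f$. We want to move $m$ to $\nu$ in a way that involves only second derivatives at typical points. To do so, we write both measures as images of a third density $e^{-\psi}$ under optimal transport maps $T_0$ and $T_1$. A fixed point theorem lets us choose this density so that $T_1-T_0$ is almost $\nabla\psi$. Integrating by parts,
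\[
\int f\,d\nu-\int f\,dm\;\approx\;\int\langle\nabla f(T_0),\nabla\psi\rangle\,e^{-\psi}\;=\;\int\tr\bigl(\nabla^2f(T_0)\,DT_0\bigr)\,e^{-\psi}.
\]
The matrix $DT_0$ is positive semidefinite, so only the negative part of $\nabla^2f$ can make this negative. Log-concavity of $m$ bounds $DT_0$ in $L^2$, which prevents it from concentrating on a small set.

Several ideas here have earlier sources. Ferreira Pinto Jr.~\cite{FP} used duality and optimal transport to prove an inequality for monotonicity. The two estimates of Section~\ref{sec:two} are known~\cite{AGS,Kol}. Our fixed point is a two-measure version of the moment measure problem of Cordero-Erausquin and Klartag~\cite{CEK}, and the integration by parts follows Fathi's construction of Stein kernels~\cite{Fathi}. Representing a functional that is nonnegative on convex functions by an inverse Hessian was suggested by Donaldson's work on Abreu's equation~\cite{Don}. Estimating derivatives from a membership oracle by bisection and smoothing appears in~\cite{LSV}.

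\section{Preliminaries}\label{sec:prelim}

We write $B$ for the closed Euclidean unit ball and $G$ for a standard Gaussian vector. The same letter denotes a measure and its density, and log-concave densities are taken upper semicontinuous. The image of $\rho$ under a map $T$ is $T_\#\rho$. The relative entropy is $\KL{\nu}{m}=\int\ln(d\nu/dm)\,d\nu$. It is nonnegative, and it does not increase when the same map is applied to both measures.

A symmetric matrix is written $A=A_+-A_-$, with $A_\pm$ positive semidefinite and $A_+A_-=0$. For positive semidefinite $M$,
\begin{equation}\label{eq:trace}
\tr(AM)\ge-\tr(A_-M)\ge-\|A_-\|\,\|M\|.
\end{equation}

If finite convex functions on an open convex set converge to finite values on a dense subset, then they converge locally uniformly to a convex function, and their gradients converge almost everywhere~\cite[Theorems 10.8 and 24.5]{Roc}.

For a random point $X$ with log-concave density $m$ on $\RR^d$ we have~\cite[Proposition I.2]{BM}
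\begin{equation}\label{eq:entropy}
\EE\ln\frac{\sup m}{m(X)}\le d .
\end{equation}
There is also an absolute constant $C_0\ge1$ such that every affine function $\ell$ with $\EE\,\ell(X)^2=1$ satisfies~\cite{CW}
\begin{equation}\label{eq:smallball}
\Pr(|\ell(X)|\le t)\le C_0t\qquad(t>0).
\end{equation}

We need two results on optimal transport. In both, $\rho$ is a probability density on $\RR^d$ and all measures have finite second moments.

\begin{theorem}[Brenier, McCann~\cite{Bre,McC95}]\label{thm:brenier}
For every probability measure $\mu$ there is a convex function $\phi$ with $(\nabla\phi)_\#\rho=\mu$. The map $\nabla\phi$ is unique $\rho$-almost everywhere.
\end{theorem}

We call $\nabla\phi$ the \emph{Brenier map} from $\rho$ to $\mu$, and $\phi$ its \emph{potential}.

\begin{theorem}[{\cite{McC97}, \cite[Propositions 9.3.2 and 9.3.9]{AGS}}]\label{thm:ags}
Let $m$ be $\kappa$-log-concave. Let $T_0,T_1$ be the Brenier maps from $\rho$ to $\mu_0,\mu_1$, and let $\mu_t=((1-t)T_0+tT_1)_\#\rho$. For $0<t<1$,
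\[
\KL{\mu_t}{m}\le(1-t)\KL{\mu_0}{m}+t\KL{\mu_1}{m}-\frac\kappa2\,t(1-t)\int|T_1-T_0|^2\,d\rho .
\]
\end{theorem}

This is known as convexity along generalized geodesics. It comes from the concavity of $\ln\det$ on positive definite matrices and the strong convexity of $V$.

\section{A Poincar\'e inequality for convexity}\label{sec:poincare}

We first collect two estimates that hold for any source density, and then choose the source. Until the last paragraph of this section, $m$ is $\kappa$-log-concave and supported in a ball $rB$.

Let $\Omega$ be the interior of the support of $m$. Let $\cone\subseteq L^1(m)$ be the cone of functions that agree almost everywhere with a finite convex function on $\Omega$. This cone is closed, because a sequence converging in $L^1(m)$ has a subsequence converging on a dense subset of $\Omega$.

Call a probability density $\rho=e^{-\psi}$ on $\RR^d$ \emph{regular} if $\psi(p)-\alpha|p|^2/2$ is Lipschitz for some $\alpha>0$. Such a density is positive and continuous, it has Gaussian tails, and $|\nabla\psi(p)|=O(1+|p|)$. Integration by parts with a cutoff gives
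\begin{equation}\label{eq:parts}
\int\langle v,\nabla\psi\rangle\,d\rho=\int\operatorname{div}v\,d\rho
\end{equation}
whenever the vector field $v$ and its weak derivative are in $L^2(\rho)$.

\subsection{Two maps from the same source}\label{sec:two}

The first lemma generalizes Talagrand's transport inequality. The second is due to Kolesnikov~\cite{Kol}. We prove both in the form that we need.

\begin{lemma}\label{lem:talagrand}
Let $\rho$ be regular, and let $T_0,T_1$ be the Brenier maps from $\rho$ to $m$ and to a probability measure $\nu$ with bounded support. Then
\[
\frac\kappa2\int|T_1-T_0|^2\,d\rho\le\KL{\nu}{m}.
\]
\end{lemma}

\begin{proof}
Apply Theorem~\ref{thm:ags} with $\mu_0=m$ and $\mu_1=\nu$. Its left side is nonnegative. Divide by $t$ and let $t\to0$.
\end{proof}

\begin{lemma}\label{lem:sobolev}
Let $\rho=e^{-\psi}$ be regular and let $T$ be the Brenier map from $\rho$ to $m$. Then $T$ has a weak derivative $DT$, which is symmetric and positive semidefinite almost everywhere, and
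\[
\kappa\int\|DT\|^2\,d\rho\le\int|\nabla\psi|^2\,d\rho .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $e$ and $0<t\le1$. Let $\rho_t$ be $\rho$ translated by $te$, and put $\Delta_t(p)=\psi(p+te)-\psi(p)$. The map $T(\cdot+te)$ is the gradient of a convex function, so it is the Brenier map from $\rho$ to $T_\#\rho_t$. By Lemma~\ref{lem:talagrand},
\[
\frac\kappa2\int|T(p+te)-T(p)|^2\,d\rho\le\KL{T_\#\rho_t}{T_\#\rho}\le\KL{\rho_t}{\rho}=\int\Delta_t\,d\rho .
\]
Since $\int e^{-\Delta_t}d\rho=1$, the last integral equals $\int(e^{-\Delta_t}-1+\Delta_t)\,d\rho$. We have $\Delta_t/t\to\partial_e\psi$ almost everywhere and $|\Delta_t(p)|/t=O(1+|p|)$. Using $0\le e^{-z}-1+z\le z^2e^{|z|}$ and dominated convergence, we get
\[
\limsup_{t\to0}\;\kappa\int\Bigl|\frac{T(p+te)-T(p)}t\Bigr|^2d\rho\le\int(\partial_e\psi)^2\,d\rho .
\]
So a sequence of these difference quotients converges weakly in $L^2(\rho)$, and the limit obeys the same bound. As $\rho$ is positive and continuous, the limit is the distributional derivative $\partial_eT$. Now sum over an orthonormal basis. Finally, $DT$ is the distributional Hessian of a convex function, so it is symmetric and positive semidefinite.
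\end{proof}

\subsection{Choosing the source: a fixed point}

\begin{proposition}\label{prop:fixed}
Let $\nu$ be a probability measure with $m/2\le\nu\le2m$ such that
\begin{equation}\label{eq:order}
\int u\,d\nu\ge\int u\,dm\qquad\text{for all }u\in\cone .
\end{equation}
For every $\alpha>0$ there is a regular density $\rho=e^{-\psi}$ whose Brenier maps $T_0$ to $m$ and $T_1$ to $\nu$ satisfy
\[
\int|\nabla\psi-(T_1-T_0)|^2\,d\rho\le\alpha d .
\]
\end{proposition}

\begin{proof}
Let $\Xi$ be the set of $2r$-Lipschitz functions $\xi:\RR^d\to\RR$ with $\xi(0)=0$. It is convex, and it is compact for locally uniform convergence. For $\xi\in\Xi$, let $\rho_\xi$ be the probability density proportional to $\exp(-\xi(p)-\alpha|p|^2/2)$. Let $\phi_0^\xi$ and $\phi_1^\xi$ be the potentials of the Brenier maps from $\rho_\xi$ to $m$ and to $\nu$, normalized to vanish at the origin. Since $\rho_\xi$ is positive and both targets are supported in $rB$, these potentials are finite, unique and $r$-Lipschitz. Hence
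\[
\xi\longmapsto\phi_1^\xi-\phi_0^\xi
\]
maps $\Xi$ to itself.

This map is continuous. Indeed, let $\xi_n\to\xi$. Then $\rho_{\xi_n}\to\rho_\xi$ in $L^1$ by dominated convergence. Every subsequence of $\phi_0^{\xi_n}$ has a further subsequence that converges locally uniformly to a convex function $\phi$, with gradients converging almost everywhere. Along it, for bounded continuous $w$,
\[
\int w(\nabla\phi)\,d\rho_\xi=\lim\int w(\nabla\phi_0^{\xi_n})\,d\rho_{\xi_n}=\int w\,dm .
\]
By uniqueness $\phi=\phi_0^\xi$. The same argument applies to $\phi_1^{\xi_n}$.

The Schauder--Tychonoff theorem now gives a fixed point $\xi=\phi_1-\phi_0$. Write $\rho=\rho_\xi=e^{-\psi}$ and $T_i=\nabla\phi_i$. Almost everywhere,
\begin{equation}\label{eq:fixed}
\nabla\psi(p)=T_1(p)-T_0(p)+\alpha p .
\end{equation}
It remains to bound the last term. By \eqref{eq:parts} with $v(p)=p$,
\begin{equation}\label{eq:virial}
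d=\int\langle p,T_1-T_0\rangle\,d\rho+\alpha\int|p|^2\,d\rho .
\end{equation}
Let $\phi_1^*$ be the Legendre transform of $\phi_1$. Then $\phi_1(p)+\phi_1^*(x)\ge\langle p,x\rangle$, with equality when $x=T_1(p)$. The equality shows that $\phi_1^*\in L^1(\nu)=L^1(m)$, so $\phi_1^*\in\cone$. Using \eqref{eq:order},
\[
\int\langle p,T_1\rangle\,d\rho=\int\phi_1\,d\rho+\int\phi_1^*\,d\nu\ge\int\phi_1\,d\rho+\int\phi_1^*\,dm\ge\int\langle p,T_0\rangle\,d\rho .
\]
So the first integral in \eqref{eq:virial} is nonnegative, and $\int|\alpha p|^2d\rho\le\alpha d$. With \eqref{eq:fixed} this proves the proposition.
\end{proof}

\subsection{From the fixed point to the inequality}

\begin{proof}[Proof of Theorem~\ref{thm:poincare}]
Put $\beta=\kappa^{-1}\bigl(\int\|(\nabla^2f)_-\|^2dm\bigr)^{1/2}$, which we may assume is finite. Suppose first that $m$ has bounded support, and let $U$ be the unit ball of $L^2(m)$. It is enough to show that $f\in\cone+\beta U$, since a convex function on $\Omega$ can be extended by $+\infty$.

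The set $U$ is weakly compact in $L^1(m)$ and $\cone$ is closed and convex, so $\cone+\beta U$ is closed and convex in $L^1(m)$. Suppose that it does not contain $f$. By the Hahn--Banach theorem there is a bounded function $g$, which we normalize by $\int g^2dm=1$, such that
\begin{equation}\label{eq:separate}
\int ug\,dm\ge0\quad\text{for all }u\in\cone,\qquad\qquad\int fg\,dm<-\beta .
\end{equation}
Taking $u=\pm1$ shows that $\int g\,dm=0$.

For small $s>0$ let $\nu=(1+sg)m$. Below, $O(\cdot)$ may depend on $f$, $g$ and $m$, but not on $s$. The measure $\nu$ satisfies the hypotheses of Proposition~\ref{prop:fixed}, and $\KL{\nu}{m}=s^2/2+O(s^3)$. Apply the proposition with $\alpha=s^4/d$. Its conclusion, Lemma~\ref{lem:talagrand} and Lemma~\ref{lem:sobolev} give, in turn,
\begin{align*}
\|\nabla\psi-(T_1-T_0)\|_{L^2(\rho)}&\le s^2,\\
\|T_1-T_0\|_{L^2(\rho)}&\le s/\sqrt\kappa+O(s^2),\\
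\|DT_0\|_{L^2(\rho)}\le\kappa^{-1/2}\|\nabla\psi\|_{L^2(\rho)}&\le s/\kappa+O(s^2).
\end{align*}
Both maps take values in $rB$, where $\nabla f$ and $\nabla^2f$ are bounded. By Taylor's formula and the first two bounds,
\begin{align*}
s\int fg\,dm=\int\bigl(f(T_1)-f(T_0)\bigr)\,d\rho
&=\int\langle\nabla f(T_0),T_1-T_0\rangle\,d\rho+O(s^2)\\
&=\int\langle\nabla f(T_0),\nabla\psi\rangle\,d\rho+O(s^2).
\end{align*}
The field $\nabla f(T_0)$ is bounded and has weak derivative $\nabla^2f(T_0)\,DT_0\in L^2(\rho)$. By \eqref{eq:parts}, \eqref{eq:trace} and the Cauchy--Schwarz inequality, the last integral is
\[
\int\tr\bigl(\nabla^2f(T_0)\,DT_0\bigr)\,d\rho\ge-\kappa\beta\,\|DT_0\|_{L^2(\rho)}\ge-\beta s-O(s^2).
\]
Here we used $(T_0)_\#\rho=m$. Dividing by $s$ and letting $s\to0$ gives $\int fg\,dm\ge-\beta$, which contradicts \eqref{eq:separate}.

For general $m$, apply what we have proved to the normalized restrictions of $m$ to the balls $nB$, for large $n$. This gives functions $h_n$, vanishing outside $nB$, with $\|h_n\|_{L^2(m)}\le\beta$ and $f-h_n$ convex on the interior of $\Omega\cap nB$. A subsequence converges weakly to some $h$ with $\|h\|_{L^2(m)}\le\beta$. By Mazur's lemma, suitable convex combinations of its tails converge to $h$ almost everywhere. Hence $f-h$ agrees almost everywhere with a convex function on $\Omega$.
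\end{proof}

\section{Proof of the upper bound}\label{sec:tester}

We now prove Theorem~\ref{thm:main}. The algorithm uses the parameters
\begin{gather*}
R=\frac{160\,C_0\,d(d+1)^2}{\eps^{3/2}},\qquad
\delta=\frac{\eps^2}{400d},\qquad
\eta=\frac{\eps\delta}4,\qquad
\sigma=\frac\eta{4\sqrt d},\\
\tau=\frac\eta{4R^2\sqrt d},\qquad
h=\frac{\tau\sigma^3}{8R},\qquad
\zeta=\frac{h^2\tau}{32R}.
\end{gather*}
These numbers and their inverses are at most $\poly(d/\eps)$.

\paragraph{Choosing coordinates.}
Draw $\lceil40(d+1)/\eps\rceil$ points from $m$ and query them. Let $v_0,\dots,v_d$ be the first $d+1$ that lie in $S$. Accept if there are not that many, or if they are affinely dependent. Otherwise change coordinates affinely so that they are the vertices of a regular simplex with inscribed ball $B$. In particular, $|v_i|=d$.

\begin{lemma}\label{lem:position}
Suppose that $m(S)>\eps$. With probability at least $37/40$ the algorithm does not accept at this stage and, in the new coordinates,
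\begin{equation}\label{eq:position}
m(\RR^d\setminus RB)\le\frac\eps{16},\qquad
m\bigl((1-2\delta)A\bigr)\ge m(A)-\frac\eps4\quad\text{for all Borel }A.
\end{equation}
\end{lemma}

\begin{proof}
Imagine that we keep drawing until $d+1$ points fall in $S$. By Markov's inequality this exceeds the allowed number of draws with probability at most $1/40$. The $v_i$ are independent and have density at most $m/\eps$, so almost surely they are affinely independent.

Let $\ell_i$ be an affine function that vanishes at $v_j$ for all $j\ne i$, with $\int\ell_i^2dm=1$. It can be chosen independently of $v_i$. Put $t=\eps/(40C_0(d+1))$. By \eqref{eq:smallball}, except with probability $1/40$ we have $|\ell_i(v_i)|\ge t$ for every $i$. The barycentric coordinates of $x$ are $\ell_i(x)/\ell_i(v_i)$, so in the new coordinates $|x|\le(d/t)\sum_i|\ell_i(x)|$. Thus
\[
\Bigl(\int|x|^2dm\Bigr)^{1/2}\le\frac{d(d+1)}t=\frac{R\sqrt\eps}4,
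\]
which gives the first claim.

By \eqref{eq:entropy}, the nonnegative variable $\ln(\sup m/m(v_i))$ has mean at most $d/\eps$. It does not depend on the coordinates. The new origin is the average of the $v_i$, so log-concavity and Markov's inequality give $m(0)\ge e^{-40d/\eps}\sup m$, except with probability $1/40$. In that case
\[
m((1-2\delta)x)\ge m(x)^{1-2\delta}m(0)^{2\delta}\ge e^{-80d\delta/\eps}m(x).
\]
Integrating over $A$,
\[
m((1-2\delta)A)\ge(1-2\delta)^de^{-80d\delta/\eps}m(A)\ge m(A)-\frac{82d\delta}\eps\ge m(A)-\frac\eps4.\qedhere
\]
\end{proof}

\paragraph{The gauge.}
For a unit vector $\theta$, start with the interval $[a,b]=[1/R,1]$. While $b-a>\zeta$, let $t=(a+b)/2$ and query $\theta/t$. Set $b=t$ if this point is in $S$, and $a=t$ otherwise. Let $f(\theta)$ be the final value of $b$, and extend $f$ by $f(\lambda\theta)=\lambda f(\theta)$ for $\lambda\ge0$. Whatever $S$ is, $f$ is a Borel function with $0\le f(x)\le|x|$, and one evaluation costs $O(\log(1/\zeta))$ queries.

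Call a run of the algorithm \emph{consistent} if no queried point outside $S$ lies in the convex hull of the queried points in $S$.

\begin{lemma}\label{lem:checks}
In a consistent run, the following hold whenever the values of $f$ and the memberships involved have been determined by queries.
\begin{enumerate}
\item[(a)] For $|x|\le R$: if $x\in S$ then $f(x)\le1+\delta$, and if $x\notin S$ then $f(x)>1$.
\item[(b)] $|f(x)-f(y)|\le|x-y|+\zeta(|x|+|y|)$.
\item[(c)] $f(y+w)+f(y-w)-2f(y)+2\zeta|y|\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $H$ be the convex hull of the queried points in $S$. It contains $B$. The function $N(x)=\inf\{t>0:x\in t(H\cap RB)\}$ is convex and $1$-Lipschitz, and $|x|/R\le N(x)\le|x|$. By consistency, a queried point $z\in RB$ is in $S$ if and only if $N(z)\le1$. So the bisection maintains $a\le N(\theta)\le b$, and every evaluated point satisfies
\[
N(x)\le f(x)\le N(x)+\zeta|x|.
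\]
The three claims follow, using $\zeta R\le\delta$ for (a).
\end{proof}

\paragraph{The test.}
Let $F(x)=\EE f(x+\sigma G)$. This function is smooth, and
\begin{equation}\label{eq:hessian}
\nabla^2F(x)=\sigma^{-2}\,\EE\bigl[f(x+\sigma G)(GG^T-I)\bigr].
\end{equation}
More generally, for a unit vector $e$ we have $\partial_e^kF(x)=\sigma^{-k}\EE[f(x+\sigma G)H_k(\langle G,e\rangle)]$, where $H_k$ is the Hermite polynomial with second moment $k!$. For $|x|\le R+1$ we have $\EE|x+\sigma G|^2\le4R^2$, and hence
\begin{equation}\label{eq:derivatives}
|\partial_e^2F(x)|\le3R/\sigma^2,\qquad|\partial_e^3F(x)|\le5R/\sigma^3 .
\end{equation}

For $|x|\le R$, the random matrix $\sigma^{-2}f(x+\sigma G)(GG^T-I)$ has mean square norm $O(R^2d^2/\sigma^4)$. Let $\hat A(x)$ be the average of $O(R^2d^2/(\sigma^4\tau^2))$ independent copies of it, enough to make $\|\hat A(x)-\nabla^2F(x)\|\le\tau/4$ with probability at least $1/2$.

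One \emph{round} of the test goes as follows.
\begin{enumerate}
\item Draw $x$ from $m$. If $|x|>R$, end the round.
\item Compute $\hat A(x)$ and a unit eigenvector $e$ for its smallest eigenvalue.
\item Let $y=x+\sigma G$, with a fresh $G$. Query $x$, and evaluate $f$ at $x$, $y$ and $y\pm he$.
\item Reject if (a), (b) or (c) of Lemma~\ref{lem:checks} fails, where $w=he$.
\end{enumerate}
Put
\[
P=3R+\frac{11R^3\sqrt d}{\sigma^2\zeta},\qquad q_0=\Bigl(\frac\eta{4P}\Bigr)^2 .
\]
The algorithm runs $\lceil3/q_0\rceil$ independent rounds and accepts if none of them rejects.

\begin{lemma}\label{lem:round}
Suppose that \eqref{eq:position} holds and that a round rejects with probability $q\le q_0$. Then there is a convex set $K$ with $m(S\triangle K)<\eps$.
\end{lemma}

\begin{proof}
We first compare $f$ with $F$. For $|x|\le R$ we have $\EE|f(x)-f(y)|^2\le9R^2$. Splitting according to whether (b) holds, and using Cauchy--Schwarz where it fails,
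\begin{equation}\label{eq:fF}
\int_{RB}|f-F|\,dm\le\sigma\sqrt d+3\zeta R+3R\sqrt q\le\frac\eta2+3R\sqrt q .
\end{equation}

Next, let $E$ be the set of $x\in RB$ at which $\nabla^2F(x)$ has an eigenvalue below $-\tau$. Fix $x\in E$. With probability at least $1/2$ we have $\|\hat A(x)-\nabla^2F(x)\|\le\tau/4$, and then $\partial_e^2F(x)\le-\tau/2$. Fix such an $e$. By Taylor's formula and \eqref{eq:derivatives},
\[
F(x+he)+F(x-he)-2F(x)\le-\frac{h^2\tau}2+\frac{5h^3R}{3\sigma^3}\le-\frac{h^2\tau}4=-8\zeta R .
\]
Let $Z$ be the left side of (c), as a function of $y$. Then $\EE Z\le-8\zeta R+2\zeta\,\EE|y|\le-4\zeta R$, while $\EE Z^2\le(9R)^2$. By Cauchy--Schwarz, $\Pr(Z<0)\ge(4\zeta/9)^2\ge\zeta^2/6$. Therefore $q\ge m(E)\zeta^2/12$, and \eqref{eq:derivatives} gives
\begin{equation}\label{eq:negative}
\Bigl(\int_{RB}\|(\nabla^2F)_-\|^2dm\Bigr)^{1/2}\le\sqrt d\Bigl(\tau+\frac{3R}{\sigma^2}\sqrt{m(E)}\Bigr)\le\sqrt d\Bigl(\tau+\frac{11R\sqrt q}{\sigma^2\zeta}\Bigr).
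\end{equation}

Apply Theorem~\ref{thm:poincare} to $F$ and the probability measure on $RB$ with density proportional to $\exp(-|x|^2/R^2)\,m(x)$. Here $\kappa=2/R^2$, and the extra weight lies between $1/4$ and $1$. We obtain a convex function $u$ with
\[
\int_{RB}(F-u)^2dm\le R^4\int_{RB}\|(\nabla^2F)_-\|^2dm .
\]
Combining this with \eqref{eq:fF} and \eqref{eq:negative},
\begin{equation}\label{eq:fu}
\int_{RB}|f-u|\,dm\le\frac{3\eta}4+P\sqrt q\le\eta .
\end{equation}

Let $K=\{x\in RB:u(x)\le1\}$. Every $x\in S\triangle K$ falls in one of four cases.
\begin{itemize}
\item $|x|>R$. By \eqref{eq:position} this has measure at most $\eps/16$.
\item $|x|\le R$ and (a) fails at $x$. This has measure at most $q\le\eps/4$.
\item $|x|\le R$ and $|f(x)-u(x)|>\delta$. By \eqref{eq:fu} this has measure at most $\eta/\delta=\eps/4$.
\item $1-\delta<f(x)\le1+\delta$. Let $A=\{f\le1+\delta\}$. By homogeneity $f\le1-\delta$ on $(1-2\delta)A$, so by \eqref{eq:position} this case has measure at most $\eps/4$.
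\end{itemize}
The total is less than $\eps$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
The algorithm makes $\poly(d/\eps)$ queries. If $S$ is convex, then every run is consistent, and the algorithm accepts by Lemma~\ref{lem:checks}.

Suppose that $S$ is $\eps$-far from convex. Comparing $S$ with a single point shows that $m(S)>\eps$. By Lemmas~\ref{lem:position} and~\ref{lem:round}, the algorithm accepts with probability at most $3/40+(1-q_0)^{3/q_0}<1/3$.

It remains to produce the three points. If the algorithm rejects, the run is not consistent. By Carath\'eodory's theorem, some queried $z\notin S$ lies in the convex hull of queried points $x_0,\dots,x_k\in S$ with $k\le d$. Choose $z'$ in the convex hull of $x_1,\dots,x_k$ such that $z\in[x_0,z']$, and query $z'$. If $z'\in S$, output $x_0$, $z'$ and $z$. Otherwise repeat with $z'$ and $x_1,\dots,x_k$. This ends after at most $d$ further queries.
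\end{proof}

\section{Discussion}\label{sec:discussion}

Theorem~\ref{thm:poincare} also gives a tester for functions. Ferreira Pinto Jr., Marcussen, Mossel and Nadimpalli~\cite{FMMN} test convexity of Lipschitz functions under the Gaussian measure $\gamma$ by learning them from $d^{O(1/\eps^2)}$ samples. With queries, the dependence on $\eps$ can be made polynomial.

\begin{corollary}
Let $f:\RR^d\to\RR$ be $1$-Lipschitz and $0<\eps<1$. With $O(d^2/\eps^8)$ non-adaptive evaluations one can tell, with probability at least $2/3$, whether $f$ is convex or at distance at least $\eps$ in $L^2(\gamma)$ from every convex function.
\end{corollary}

\begin{proof}
Let $\sigma=\eps/2$, $c=\sqrt{1-\sigma^2}$ and $F(x)=\EE f(cx+\sigma G)$. Expanding in Hermite polynomials and using $(1-c^k)^2\le k\sigma^2$ gives $\|f-F\|_{L^2(\gamma)}\le\sigma$. If $f$ is convex, then $(\nabla^2F)_-=0$. If $f$ is far from convex, Theorem~\ref{thm:poincare} gives $\int\|(\nabla^2F)_-\|^2d\gamma\ge\eps^2/4$.

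With $G'$ an independent copy of $G$,
\begin{align*}
\nabla^2F(x)&=\frac{c^2}\sigma\,\EE\bigl[\nabla f(cx+\sigma G)\,G^T\bigr]\\
&=\frac{c^2}{\sigma^2}\,\EE\bigl[\bigl(f(cx+\sigma G)-f(cx+\sigma G')\bigr)(GG^T-I)\bigr].
\end{align*}
The first formula and Bessel's inequality give $\|\nabla^2F(x)\|\le2/\eps$. By Gaussian concentration, the second gives an unbiased estimate of $\nabla^2F(x)$ with mean square norm $O(d^2/\eps^2)$. So $O(d^2/\eps^4)$ evaluations give an estimate $\hat A(x)$ with mean square error at most $\eps^2/1000$.

Draw $C/\eps^4$ Gaussian points, for a large constant $C$. Let $Y$ and $\hat Y$ be the root mean squares of $\|(\nabla^2F)_-\|$ and $\|\hat A_-\|$ over these points. The map $A\mapsto A_-$ is $1$-Lipschitz, so $|\hat Y-Y|\le\eps/10$ with probability at least $0.9$. In the convex case $Y=0$. In the far case, Chebyshev's inequality gives $Y\ge\eps/3$ with probability at least $0.9$. Accept if $\hat Y\le\eps/5$.
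\end{proof}

In Theorem~\ref{thm:main} the tester samples from a measure that is log-concave whether or not $S$ is convex. This is enough to test with error relative to the volume of $S$, as in~\cite{RV}, if $S$ is a subset of a convex body that we can sample and fills an inverse polynomial fraction of it. In the full model of~\cite{RV}, which uses the same two oracles as~\cite{GR}, the only random points come from $S$ itself. Their law need not be log-concave, so Theorem~\ref{thm:poincare} does not apply to it. We leave this case open.

\begin{problem}
Given only a membership oracle for $S$ and uniformly random points of $S$, do $\poly(d/\eps)$ queries suffice to tell whether $S$ is convex or differs from every convex set in at least $\eps$ times its own volume?
\end{problem}

\begin{thebibliography}{99}
\small

\bibitem{AGS} L.~Ambrosio, N.~Gigli and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, 2nd edition, 2008.

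\bibitem{BB} E.~Blais and A.~Bommireddi. On testing and robust characterizations of convexity. In \emph{APPROX/RANDOM}, 2020.

\bibitem{BM} S.~Bobkov and M.~Madiman. The entropy per coordinate of a random vector is highly constrained under convexity conditions. \emph{IEEE Trans. Inform. Theory}, 57:4940--4954, 2011.

\bibitem{Bre} Y.~Brenier. Polar factorization and monotone rearrangement of vector-valued functions. \emph{Comm. Pure Appl. Math.}, 44:375--417, 1991.

\bibitem{CW} A.~Carbery and J.~Wright. Distributional and $L^q$ norm inequalities for polynomials over convex bodies in $\RR^n$. \emph{Math. Res. Lett.}, 8:233--248, 2001.

\bibitem{CDNSW} X.~Chen, A.~De, S.~Nadimpalli, R.~Servedio and E.~Waingarten. Lower bounds for convexity testing. In \emph{SODA}, 2025.

\bibitem{CFSS} X.~Chen, A.~Freilich, R.~Servedio and T.~Sun. Sample-based high-dimensional convexity testing. In \emph{APPROX/RANDOM}, 2017.

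\bibitem{CEK} D.~Cordero-Erausquin and B.~Klartag. Moment measures. \emph{J. Funct. Anal.}, 268:3834--3866, 2015.

\bibitem{Don} S.~Donaldson. Scalar curvature and stability of toric varieties. \emph{J. Differential Geom.}, 62:289--349, 2002.

\bibitem{Fathi} M.~Fathi. Stein kernels and moment maps. \emph{Ann. Probab.}, 47:2172--2185, 2019.

\bibitem{FP} R.~Ferreira Pinto Jr. Directed isoperimetry and monotonicity testing: a dynamical approach. In \emph{FOCS}, 2024.

\bibitem{FMMN} R.~Ferreira Pinto Jr., C.~Marcussen, E.~Mossel and S.~Nadimpalli. Learning and testing convex functions. arXiv:2511.11498, 2025.

\bibitem{GGLRS} O.~Goldreich, S.~Goldwasser, E.~Lehman, D.~Ron and A.~Samorodnitsky. Testing monotonicity. \emph{Combinatorica}, 20:301--337, 2000.

\bibitem{GR} N.~Goyal and L.~Rademacher. Learning convex bodies is hard. In \emph{COLT}, 2009.

\bibitem{KOS} A.~Klivans, R.~O'Donnell and R.~Servedio. Learning geometric concepts via Gaussian surface area. In \emph{FOCS}, 2008.

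\bibitem{Kol} A.~Kolesnikov. On Sobolev regularity of mass transport and transportation inequalities. \emph{Theory Probab. Appl.}, 57:243--264, 2013.

\bibitem{LSV} Y.~T.~Lee, A.~Sidford and S.~Vempala. Efficient convex optimization with membership oracles. In \emph{COLT}, 2018.

\bibitem{McC95} R.~McCann. Existence and uniqueness of monotone measure-preserving maps. \emph{Duke Math. J.}, 80:309--323, 1995.

\bibitem{McC97} R.~McCann. A convexity principle for interacting gases. \emph{Adv. Math.}, 128:153--179, 1997.

\bibitem{RV} L.~Rademacher and S.~Vempala. Testing geometric convexity. In \emph{FSTTCS}, 2004.

\bibitem{Roc} R.~T.~Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\end{thebibliography}

\end{document}
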